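# The Kurtosis of Correlated Augmentation Noise Sets the Sample Exponent of Nonlinear Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how many samples a one-layer contrastive model with quadratic activation needs to learn a whitened feature in dimension $N$, when its two views receive correlated non-Gaussian noises. The answer depends on the excess kurtosis $\kappa$ of the feature and on a joint fourth cumulant $\chi$ of the noises. With the best constant learning rate, online SGD needs $N^{3+o(1)}$ samples if $\chi\le0$, $N^{3+\chi/(\kappa-\chi)+o(1)}$ samples if $0<\chi<\kappa$, and more than any polynomial if $\chi\ge\kappa$. In the middle regime, the learning rate must exceed a sharp threshold. Below it, the weights collapse onto a few input coordinates. Two augmentations with the same marginals and the same covariance can therefore have different sample exponents.

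## I. Introduction

Contrastive learning (CL) trains a network to respond similarly to two augmented views of a sample. The augmentation decides what the views share, and hence what is learned. Additive noise is the simplest example.

Meng and Wang [1] derived mean-field equations for a one-layer nonlinear CL model. For a whitened feature and quadratic activation, they found that independent Gaussian noises degrade the recovery state, while negatively correlated ones can improve it. Their equations cover $O(N)$ steps. On that scale the shape of the noise is hidden, because its projection on spread-out weights is nearly Gaussian. Finding a whitened feature from a random start takes much longer. We therefore ask: *once the two noises are correlated, does their distribution matter, or only their covariance?*

Two lines of work come close. The first treats losses that depend only on the overlap with the feature. There, online SGD needs $N^{k-1}$ samples up to logarithms when the integer information exponent $k$ is at least 3 [2], which gives $N^3$ for a kurtosis feature [3]. For updates that go beyond correlation, the learning rate can change which exponent applies [4]. The second line treats non-Gaussian product inputs [5]–[7]. The limiting ODE is universal on linear time scales, although its fluctuations need not be [6]. Gaussian rates persist for information exponent 1, with higher exponents left open in [7].

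Here we follow the discrete algorithm over every polynomial time scale. The contributions are the following.

- We find the exact sample exponent. It varies continuously with the noise law and takes every value in $[3,\infty]$.
- We identify a sharp minimal learning rate. Below it, the model learns the augmentation, even when the feature has the lower population loss.
- We obtain the learning time, up to a factor $N^{o(1)}$, above this threshold.

The mechanism is a race between noise-driven barrier crossings, in the sense of Kramers and Freidlin–Wentzell [8]. Entropic barriers near a random start are known from tensor PCA [9], and diffusion approximations of online ICA appear in [10], [11]. The main new difficulty is that the feature races against $N$ competitors while being coupled to all of them.

Section II gives the models, Section III the theorems, and Section IV their consequences. Section V concludes. The proofs are in the supplementary material (SM).

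## II. Models for the Analysis

### A. Data and Noise Model

As in [1], the samples are $x=cu+a$. Here $u\in\mathbb R^N$ is a unit feature vector, $c$ is a hidden variable, and $a\sim\mathcal N(0,I-uu^\top)$ is independent of $c$. The two views are
$$x^{(1)}=x+\gamma^{(1)},\qquad x^{(2)}=x+\gamma^{(2)}.$$
The pairs $(\gamma^{(1)}_i,\gamma^{(2)}_i)$ are i.i.d. copies of a pair $(\gamma_1,\gamma_2)$. They are independent of $x$ and drawn afresh for every sample.

### B. One-Layer Contrastive Model

We use one channel with quadratic activation. Let
$$\Psi(s_1,s_2)=(s_1^2-\bar\sigma)(s_2^2-\bar\sigma),$$
where $\bar\sigma$ is any fixed centering constant. The noise analysis of [1] takes $\bar\sigma=0$.

The loss $F(w)$ is minus the average of $\Psi(w^\top x^{(1)}/\sqrt N,\,w^\top x^{(2)}/\sqrt N)$ over a fresh batch of fixed size $m$. Training starts from a uniform point $w_0$ on the sphere of radius $\sqrt N$ and follows
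$$\tilde w_k=w_k-\tau\nabla F(w_k),\qquad w_{k+1}=\sqrt N\,\tilde w_k/\|\tilde w_k\|.$$

## III. Training Dynamics on Polynomial Time Scales

### A. Assumptions

**A.1** The laws of $c$ and $(\gamma_1,\gamma_2)$ are fixed, invariant under a global sign change, and have all moments finite. Also $\mathbb Ec^2=1$ and $\kappa:=\mathbb Ec^4-3>0$.

**A.2** The feature is spread out: $\|u\|_\infty\le N^{-1/2+o(1)}$.

**A.3** The rate $\tau=\tau_N$ is constant during training, and $N^{-B}\le\tau\le B$ for some fixed $B$.

### B. Performance Metric and Control Parameters

Performance is measured by the cosine similarity $q_k=u^\top w_k/\sqrt N$. The relevant noise statistic is
$$\chi=\operatorname{Cov}(\gamma_1^2,\gamma_2^2)-2\operatorname{Cov}(\gamma_1,\gamma_2)^2 .$$
Let $\Sigma_{ij}=1+\mathbb E\gamma_i\gamma_j$, and let $\Lambda=\mathbb E[\nabla\Psi(s)^\top\Sigma\,\nabla\Psi(s)]>0$ with $s\sim\mathcal N(0,\Sigma)$. The rescaled learning rate and its critical value are
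$$\theta_N=\frac{\Lambda N\tau}{32\,m\log N},\qquad
\theta_c=\begin{cases}0,&\chi\le0,\\ \kappa\chi/(\kappa-\chi),&0<\chi<\kappa,\\ \infty,&\chi\ge\kappa.\end{cases}$$

### C. Phase Diagram

**Theorem 1.** Assume A.1–A.3 and $\theta_N\to\theta\in[0,\infty]$. Fix $A,\varepsilon>0$. With probability tending to one, the following hold for all $k\le N^A$.

1. *Recovery.* If $\theta_c<\theta<\infty$, then $|q_k|\le N^{-0.3}$ for $k\le N^{3+\theta/\kappa-\varepsilon}$, and $q_k^2\ge1-N^{-1/4}$ for $k\ge N^{3+\theta/\kappa+\varepsilon}$. The first bound also holds if $\theta=\theta_c<\infty$.
2. *Collapse.* If $\theta<\theta_c$, then $|q_k|\le N^{-0.3}$ throughout. A random set of at most $N^{0.01}$ coordinates carries a fraction $1-o(1)$ of $\|w_k\|^2$ for all $k\ge\tau^{-1}N^{2+(\theta/\chi-1)_++\varepsilon}$.
3. *No escape.* If $\theta=\infty$, then $|q_k|\le N^{-0.3}$ throughout.

### D. Sample Exponent

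Let $s^*$ be the infimum of those $s$ for which some bounded sequence $\tau_N>0$ and some $\delta>0$ give
$$\limsup_{N\to\infty}\ \mathbb P\Big(\max_{k\le N^s}|q_k|\ge\delta\Big)>0 .$$

**Theorem 2.** Under A.1 and A.2,
$$s^*=\begin{cases}3,&\chi\le0,\\[2pt] 3+\dfrac{\chi}{\kappa-\chi},&0<\chi<\kappa,\\[6pt] \infty,&\chi\ge\kappa.\end{cases}$$
For every $s>s^*$, a suitable rate gives $q^2_{\lfloor N^s\rfloor}\to1$ in probability.

## IV. Analysis of the Phase Diagram

### A. Correlated noise plants $N$ spurious features

**Proposition 3.** For every unit vector $v$,
$$\mathbb E\Psi(v^\top x^{(1)},v^\top x^{(2)})=\text{const}+\kappa(u^\top v)^4+\chi\sum_iv_i^4 .$$

*Proof.* The two projections are centered, with covariance $\Sigma$ for every $v$. Only their joint cumulant of order $(2,2)$ depends on $v$, and cumulants add over independent summands. ∎

When $\chi>0$, every coordinate axis thus acts as a feature of strength $\chi$. This cannot happen with independent noises, for which $\chi=0$ whatever their law.

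### B. Gradient noise is needed to select the true feature

The following heuristic explains the formulas. Put $T=4\theta\log N$. Before escaping, $u^\top w$ and each $w_i$ diffuse at unit temperature in the potential
$$U_\omega(z)=\frac{z^2}2-\frac{\omega z^4}{4T},$$
with $\omega=\kappa$ and $\omega=\chi$ respectively. One unit of time is about $N^3$ steps.

For $\omega>0$ the barrier has height $T/(4\omega)$. The feature therefore escapes at rate $N^{-\theta/\kappa}$, and some coordinate escapes at rate $N^{1-\theta/\chi}$. The feature wins when $\theta>\theta_c$, at the price of waiting $N^{\theta/\kappa}$ time units. Lowering the learning rate, or enlarging the batch, can thus turn success into failure.

### C. Marginals and covariance do not determine the exponent

*Example.* Let $\kappa=2$, and let each noise have variance $\eta$.

| Noise pair | $\chi$ | $s^*$ at $\eta=1$ |
|---|---|---|
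| Independent | $0$ | $3$ |
| Jointly Gaussian, correlation $-1/2$ | $0$ | $3$ |
| $\gamma_1$ Gaussian; $\gamma_2$ is $-\gamma_1$ or an independent copy, with equal probability | $\eta^2/2$ | $10/3$ |
| $\gamma_2=-\gamma_1$, uniform on $\pm\sqrt\eta$ | $-2\eta^2$ | $3$ |
| $\gamma_2=-\gamma_1$, Laplace | $3\eta^2$ | $\infty$ |

In rows two and three, each view receives exactly $\mathcal N(0,\eta I)$ noise, and the cross-covariances agree. For $\eta\ge2$, row two still has exponent 3, while row three fails on every polynomial time scale.

The choice $\gamma_1=\gamma_2$ gives the same results for kurtosis-based online ICA [11] with i.i.d. sensor noise.

## V. Conclusion

Correlating the augmentation noises has a cost that their covariance does not reveal. A positive joint fourth cumulant raises the sample exponent continuously and imposes a minimal learning rate. Keeping $\chi\le0$ avoids both effects.

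These lower bounds concern the stated algorithm; other methods, such as loss smoothing [3], can beat plain SGD. General activations, time-varying rates, and the outcome at $\theta=\theta_c$ are not treated here.

## References

[1] L. Meng and C. Wang, "Training dynamics of nonlinear contrastive learning model in the high dimensional limit," arXiv:2406.06909.

[2] G. Ben Arous, R. Gheissari, and A. Jagannath, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *JMLR*, 2021.

[3] F. Ricci, L. Bardone, and S. Goldt, "Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions," arXiv:2503.23896.

[4] K. C. Tsiolis, A. Mousavi-Hosseini, and M. A. Erdogdu, "From information to generative exponent: Learning rate induces phase transitions in SGD," arXiv:2510.21020.

[5] J. Bruna, L. Pillaud-Vivien, and A. Zweig, "On single index models beyond Gaussian data," arXiv:2307.15804.

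[6] R. Gheissari and A. Jagannath, "Universality of high-dimensional scaling limits of stochastic gradient descent," arXiv:2512.13634.

[7] R. Young, "When does SGD learn a single neuron beyond Gaussian inputs?" arXiv:2612.11027.

[8] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[9] G. Ben Arous, R. Gheissari, and A. Jagannath, "Algorithmic thresholds for tensor PCA," *Ann. Probab.*, 2020.

[10] C. J. Li, Z. Wang, and H. Liu, "Online ICA: Understanding global dynamics of nonconvex optimization via diffusion processes," arXiv:1808.09642.

[11] C. Wang and Y. M. Lu, "The scaling limit of high-dimensional online independent component analysis," *NeurIPS*, 2017.

[12] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[13] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *PNAS*, 1965.

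[14] V. Strassen, "An invariance principle for the law of the iterated logarithm," *Z. Wahrsch. Verw. Gebiete*, 1964.

---

# Supplementary Material

Section S-I expands one SGD step. Section S-II shows that the coupling between the feature and the coordinates nearly cancels. Section S-III shows that the first escape decides the outcome. Section S-IV determines who escapes first and proves the theorems.

Write $L=\log N$. We enlarge $A$ as needed and consider only steps $k\le N^A$. Constants $C,c_0>0$ do not depend on $N$ and may change between lines. The symbol $\Delta$ denotes a one-step increment. Both $\mathbb E_k$ and $\|\cdot\|_{L^p}$ are conditional on the past. "W.o.p." means with probability $1-O(N^{-A'})$ for any prescribed $A'$, with constants depending on $A'$.

We use two inequalities for a square-integrable martingale $M$ with $M_0=0$.

- **Freedman [12].** If $|\Delta M|\le K$ and $\langle M\rangle\le V$, then $\mathbb P(\max|M_k|\ge x)\le2e^{-x^2/(2V+2Kx)}$.
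- **Dubins–Savage [13].** For $x,\lambda>0$, $\mathbb P(\exists k:M_k\ge x+\lambda\langle M\rangle_k)\le1/(1+\lambda x)$.

The first has the following consequence, obtained by truncating the $j$th term at $N^{1/8}s_j$.

**(F)** Suppose polynomially many martingale differences have $L^p$ norms at most $C_ps_j$ for all $p$. Suppose the $s_j$ are deterministic, $s_j\le N^{-1/4}s$, and $\sum s_j^2\le s^2$. Then their sum is $O(s\sqrt L)$ w.o.p.

## S-I. Mean and Variance of One Step

Define
$$y=u^\top w,\quad D=\max(|y|,\|w\|_\infty),\quad S=\sum_iu_iw_i^3,\quad \mu=\frac{\kappa y^4+\chi\sum_iw_i^4}{N}.$$
Introduce a time step $h$, times $t_k=kh$, and coefficients $\alpha,\beta$ by
$$\alpha h=\frac{\Lambda\tau^2}{2mN},\qquad\beta h=\frac{4\tau}{N^2},\qquad T=\frac\alpha\beta=4\theta_NL .$$
If $\theta<\infty$, we fix $h$ by setting $\beta=1/L$. Then $\alpha\to4\theta$ and $h\le N^{-3+o(1)}$, with equality if $\theta>0$. If $\theta=\infty$, we set $\alpha=1$. The *drift* of a quantity is its conditional mean increment divided by $h$.

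**Lemma S1.** With $w^3$ the entrywise cube,
$$\Delta w=h\big[\beta(\kappa y^3u+\chi w^3-\mu w)-\tilde\alpha w+\nu\big]+\Delta M .\tag{S-1}$$
Here $0\le\tilde\alpha=\alpha(1+O(D^2/N))$, $\|\nu\|\le C\alpha N^{-1/2}$, and $M$ is a martingale. For every unit $v$, $\|v^\top\Delta M\|_{L^p}\le C_p\sqrt{\alpha h}$. For $v,v'\in\{u,e_1,\dots,e_N\}$,
$$\mathbb E_k[(v^\top\Delta M)(v'^\top\Delta M)]=2\alpha h\big[v^\top v'+O(D^2/N+\tau D/\sqrt N)\big].$$

*Proof.* Put $\hat w=w/\sqrt N$, and split $g=-\sqrt N\nabla F$ as $\rho\hat w+g_\perp$ with $g_\perp\perp w$. By Rosenthal's inequality, $\rho$, $v^\top g_\perp$ and $\|g_\perp\|/\sqrt N$ have uniformly bounded moments. When $|\tau\rho|\le N/2$,
$$w_{k+1}=\frac{w+\tau'N^{-1/2}g_\perp}{(1+\tau'^2\|g_\perp\|^2/N^2)^{1/2}},\qquad\tau'=\frac{\tau}{1+\tau\rho/N}.$$
The opposite event has probability $O((\tau/N)^p)$ for every $p$. Hence, uniformly in unit $v$,
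$$v^\top\Delta w=\frac{\tau}{\sqrt N}v^\top g_\perp-\frac{\tau^2\|g_\perp\|^2}{2N^2}v^\top w+O_{L^p}(\tau^2N^{-3/2}).\tag{S-2}$$
Proposition 3 gives $\mathbb E_kg_\perp=4N^{-3/2}(\kappa y^3u+\chi w^3-\mu w)$.

For unit $v\perp w$, expand the single-sample moment $\mathbb E(v^\top g)^2$ in cumulants. The pairings contribute $\Lambda$, and odd cumulants vanish. Every cumulant of order at least four contains at least two projections on $\hat w$, so it is $O(D^2/N)$ by Cauchy–Schwarz. Also $\|\mathbb E_kg_\perp\|=O(D^2/N)$. Thus, in operator norm,
$$\mathbb E_kg_\perp g_\perp^\top=\tfrac\Lambda m(I-\hat w\hat w^\top)+O(D^2/N).$$
Substituting into (S-2) proves the lemma. ∎

For $\theta<\infty$, (F) gives w.o.p., for all $j<k$ and $v\in\{u,e_1,\dots,e_N\}$,
$$|v^\top(M_k-M_j)|\le C\sqrt{L(t_k-t_j)}+N^{-1}.\tag{S-3}$$

## S-II. Cancellation in the Coupling Term

The coordinates push $y$ through $S$, for which the triangle inequality gives only order $\sqrt N$. We improve this by a Lindeberg-type comparison with a scalar chain.

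Take a level $\ell$ of order $\sqrt L$, and put $\Omega=\sum_iw_i^4\,1\{|w_i|>\ell\}$.

**Lemma S2.** Let $T\le N^{0.6}$. Assume either

- (a) $\alpha-3.07\beta\chi_+\ell^2\ge c_0$, or
- (b) only a bounded time interval is considered.

For a suitable $c_1>0$, set
$$\mathcal E_k=\sqrt L+\max_{k'\le k}\sum_{j<k'}h\beta e^{-c_1(t_{k'}-t_j)}\big(|y_j|^3+N^{-0.49}\Omega_j\big).$$
Then w.o.p., every $k$ with $\max_{j<k}D_j\le N^{0.2}$ and $\mathcal E_k\le N^{0.4}$ satisfies
$$|S_k|\le C\mathcal E_k+\|u\|_\infty\sum_{|w_{k,i}|>\ell}|w_{k,i}|^3,\qquad\sum_iw_{k,i}^4\le CN+\Omega_k .$$

*Proof.* **Reference chain.** Let $\pi(z)=\ell\pi_0(z/\ell)$. Here $\pi_0$ is smooth and odd, equals the identity on $[-1,1]$, is constant on $[1.01,\infty)$, and has $0\le\pi_0'\le1$. With independent standard normals $X_0,G_0,G_1,\dots$, define
$$X_{j+1}=X_j+hb_j(X_j)+\sqrt{2\alpha h}\,G_j,$$
$$b_j(z)=\beta\chi\pi(z)^3-(\alpha+\beta\chi\bar m_j)z,\qquad\bar m_j=\mathbb E\pi(X_j)^4 .$$
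As long as $\beta|\chi|\bar m_j\le c_0/2$, the first three derivatives of $b_j$ are bounded, $b_j(0)=0$, and in case (a) $b_j'\le-c_0/2$. These facts bound each moment of the chain by a constant. Since $\beta\to0$, the condition holds for all $j$ by induction.

Fix $k$ and $r\in\{3,4,6\}$, and let $\phi_j(z)=\mathbb E[\pi(X_k)^r\mid X_j=z]$. Differentiating the recursion shows that the first three derivatives of $X_k$ in $z$ are $O(e^{-c_1(t_k-t_j)})$. One can take $c_1=c_0/4$ in case (a) and $c_1=1$ in case (b). Therefore
$$|\phi_j^{(n)}(z)|\le Ce^{-c_1(t_k-t_j)}(1+|\pi(z)|)^{r-1},\qquad n=1,2,3.\tag{S-4}$$

Put $p_i=u_i^2+1/N$. For $r=3,4,6$, take $v=u$, $v=\mathbf 1/\sqrt N$ and $v=p/\|p\|$ respectively. Each is a unit vector with entries at most $N^{-1/2+o(1)}$. Telescoping gives
$$\begin{aligned}Z_k^{(r)}&:=\sum_iv_i\big[\pi(w_{k,i})^r-\mathbb E\pi(X_k)^r\big]\\&=\sum_iv_i\big[\phi_0(w_{0,i})-\mathbb E\phi_0(X_0)\big]+\sum_{j<k}\sum_iv_i\big[\phi_{j+1}(w_{j+1,i})-\phi_j(w_{j,i})\big].\end{aligned}$$

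**Initial term.** For a standard Gaussian vector in place of $w_0$, this term is $O(\sqrt L)$ w.o.p. by Bernstein's inequality. Projecting onto the sphere rescales the vector by $1+O(\sqrt{L/N})$. By (S-4), this changes the term by $O(\sqrt L)$.

**Conditional means.** Here $h\le CN^{-1.8}$ and $\tau\le CN^{-0.4}$. Each coordinate has drift $O(N^{0.6})$ and increment variance $2\alpha h+O(hN^{-0.6})$.

Expand both $\phi_{j+1}(w_{j+1,i})$ and $\phi_j(z)=\mathbb E\phi_{j+1}(z+hb_j(z)+\sqrt{2\alpha h}\,G_j)$ around $z=w_{j,i}$. Their difference has conditional mean
$$h\phi_{j+1}'(w_{j,i})\,d_i+O\big(he^{-c_1(t_k-t_j)}N^{-0.59}\big),$$
where $d_i$ is the drift of $w_i$ minus $b_j(w_i)$. The remainders sum to $o(1)$, since $\|v\|_1\le\sqrt N$.

By (S-1), $d=d'+\beta\chi(w^3-\pi(w)^3)$. The last vector has $\ell^1$ norm at most $C\beta\Omega_j$. Moreover,
$$\sqrt N\,|\mu-\chi\bar m_j|\le C\big(|y_j|^3+|Z_j^{(4)}|+N^{-1/2}\Omega_j\big),$$
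so
$$\|d'\|\le C\beta\big(|y_j|^3+|Z_j^{(4)}|+N^{-1/2}\Omega_j\big)+C .$$

**Martingale terms.** Let $W\ge1$ be deterministic. Consider steps at which $\sum_iv_i^2(1+|\pi(w_i)|)^{2r-2}\le W^2$. The centered $j$th summand then has $L^p$ norm at most $C_pW\sqrt h\,e^{-c_1(t_k-t_j)}$. For its linear part this is Lemma S1, and the Taylor remainder is smaller because $\sqrt{Nh}\le CN^{-0.4}$.

Apply (F), with the indicator of this predictable event and of $\{D_j\le N^{0.2}\}$ inserted. If the bound $W$ holds at all steps before $k$, we obtain
$$|Z_k^{(r)}|\le CW\Big(\mathcal E_k+\beta\max_{j<k}|Z_j^{(4)}|\Big).$$

**Closing the estimate.** Let $C_1=1+2\sup_j\mathbb E\pi(X_j)^6$. Suppose $\sum_ip_i\pi(w_{j,i})^6\le C_1$ for all $j<k$. We may then take $W=O(1)$ for $r=3,4$ and $W=O(L^{5/2})$ for $r=6$.

Since $\beta\to0$, we get $\max_{j\le k}|Z_j^{(4)}|\le C\mathcal E_k$. It follows that $|Z_k^{(3)}|\le C\mathcal E_k$ and $|Z_k^{(6)}|\le CL^{5/2}N^{0.4}$. As $\|p\|\le N^{-1/2+o(1)}$, the last bound extends the hypothesis to $j=k$.

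Finally, $\mathbb E\pi(X_k)^3=0$ by symmetry. The bounds on $Z^{(3)}$ and $Z^{(4)}$ give the lemma. ∎

## S-III. The First Escape Decides the Outcome

Fix $R\ge3$. Call a step *regular* if $\beta|S|+\beta|\mu|\sqrt L\le L^{-1/4}$. Let $k_*$ be the first step that is irregular or has $D\ge R\sqrt L$, and put $t_*=hk_*$. With probability tending to one, $D_0\le2\sqrt L$.

For $k<k_*$ and $(z,\omega)=(y,\kappa)$ or $(w_i,\chi)$, (S-1) gives
$$\mathbb E_k\Delta z=h\big(\beta\omega z^3-\alpha z+o(1)\big).\tag{S-5}$$

Section S-IV will verify the following condition.

**(T)** Lemma S2 applies up to time $t_*+1$. At every step $k\le k_*$, at most $N^{0.48}$ weights exceed $0.99\ell$ in modulus.

Under (T), $\mathcal E_{k_*}=O(\sqrt L)$. Lemma S2 then gives $S=O(\sqrt L)$ and $\mu=O(1)$ at step $k_*$. That step is therefore regular, and
$$D_{k_*}=R\sqrt L+o(1).\tag{S-6}$$

**Lemma S3.** Let $\theta<\infty$, $R_0\ge1$ and $\ell\ge\ell_0\sqrt L$, and let $R$ be large in terms of $R_0,\ell_0,\theta,A$. Put $I=\{i:|w_{k_*,i}|>R_0\sqrt L\}$. On (T), outside an event of vanishing probability, the following hold.

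- (A) If $I$ is empty, then $q_k^2\ge1-N^{-1/4}$ for $t_k\ge t_*+2$.
- (B) If $\chi>0$, $|I|\le N^{0.01}$ and $|y_{k_*}|\le R_0\sqrt L$, then $|y_k|\le N^{0.2}$ for all $k$. Also $|w_{k,i}|\le2N^{-0.1}$ for $i\notin I$ and $t_k\ge t_*+2$.

*Proof.* The argument is deterministic on the events of (S-3) and Lemma S2. The *leader* is $|y|$ in case (A) and $\|w\|_\infty$ in case (B).

**Growth.** We prove three claims by induction on the step, until the leader reaches $N^{0.4}$.

1. The leader passes from $d=2^nR\sqrt L$ to $2d$ within time $C_2L/d^2$, and stays above $d/2$ meanwhile. The constant $C_2$ does not depend on $R$.
2. For $i\notin I$, $|w_i|\le|w_{k_*,i}|+\min(0.01\ell,R_0\sqrt L)$.
3. In case (B), $|y|\le2R_0\sqrt L$ until the leader exceeds $N^{0.2}$, and $|y|\le N^{0.11}$ afterwards.

Assume the claims hold so far, and let $d$ be the current stage. The time elapsed since $t_*$ is at most $2C_2/R^2$. Over this period, $\sum h\beta D^r=O(d^{r-2})$ for $r=3,4$. By (T) and claim 2,
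$$\Omega\le CN^{0.48}L^2+N^{0.01}D^4,\qquad|\mu|\le C\big(R_0^2/R^2+o(1)\big)d^2 .$$
Until the leader exceeds $N^{0.2}$, Lemma S2 gives $S=O(d)$ in case (A), and $|S|\le O(\sqrt L)+N^{-0.48}D^3$ in case (B). Afterwards we use the direct bound
$$|S|\le C\sqrt NL^{3/2}+N^{-0.48}\|w\|_\infty^3 .\tag{S-7}$$
In particular, $S=o(d^3)$ throughout case (A).

For claim 1, follow the variable that led at the start of the stage. We have $\tilde\alpha d\le C\beta d^3/R^2$. So for large $R$, its outward drift is at least $c_0\beta d^3$ while its modulus exceeds $d/2$. Take $C_2=2/c_0$. By (S-3), its noise during the stage is at most $CL/d\le d/4$. This proves claim 1.

For claim 2, note that $\mu\ge-4|\chi|R_0^2L$. The outward drift of $w_i$ is therefore at most $CR_0^3\sqrt L+\beta\kappa|y|^3\|u\|_\infty$. Including noise, its total outward displacement is at most
$$C(R_0^3/R^2+1/R)\sqrt L+o(1),$$
which suffices for large $R$.

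The same computation proves the first half of claim 3, because $\sum h\beta|S|=o(1)$ there. In the second half, $\sum h\beta=O(N^{-0.4})$. By (S-7), $|y|$ then grows by at most $N^{0.1+o(1)}$. This closes the induction.

**Trapping.** By (S-3), neither $y$ nor any weight can move more than $N^{-0.3}$ against a drift of size at least $N^{0.4}$.

In case (A), consider the region $|y|\ge N^{0.4}/2$, $\|w\|_\infty\le N^{0.11}$. There $\mu=\kappa y^2q^2+O(N^{0.22})$ and $|S|\le N^{0.72}$. By (S-1):

- A weight of modulus at least $N^{0.11}/2$ has inward drift at least $N^{0.7}$.
- If $1-q^2\ge N^{-0.3}$, then $y$ has outward drift at least $N^{0.8}$.

The process therefore stays in the region. It reaches $q^2\ge1-N^{-0.3}$ within time 1, and $q^2$ remains above $1-N^{-1/4}$.

In case (B), consider the region where $\|w\|_\infty\ge N^{0.4}/2$, $|y|\le N^{0.2}$, and $|w_i|\le3R_0\sqrt L$ for $i\notin I$. There $\mu\ge\chi\|w\|_\infty^4/N\ge c_0N^{0.6}$, and (S-7) gives $|S|\le CN^{0.12}\mu$. By (S-1):

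- If $|y|\ge N^{0.2}/2$, then $y$ has inward drift at least $N^{0.7}$.
- If $i\notin I$ and $|w_i|\ge N^{-0.1}$, then $w_i$ has inward drift at least $N^{0.4}$.
- If $\|w\|_\infty\le2N^{0.4}$, then $\mu=O(N^{0.61})$. Every weight of modulus at least $N^{0.4}/2$ then has outward drift at least $N$.

The process stays in this region too. The weights outside $I$ fall below $2N^{-0.1}$ within time 1 and remain there. ∎

## S-IV. Proofs of Theorems 1 and 2

Statements about trajectories in this section hold with probability tending to one.

### A. Test functions

Let $\theta>0$ and $k<k_*$. Let $H$ be smooth, with $|H|\le CL$ and first three derivatives $O(\sqrt L)$. Increments of $z$ larger than $L^{-1/2}$ have superpolynomially small probability. So Taylor's formula, (S-5) and Lemma S1 give, for $f=e^H$,
$$\mathbb E_k\Delta f(z)=\alpha hf\big[H''+H'(H'-U_\omega')+o(1)(1+|H'|)\big].\tag{S-8}$$
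For $\theta<\infty$, the sum $V=\sum_if(w_i)$ also satisfies
$$\|\Delta V-\mathbb E_k\Delta V\|_{L^p}^2\le C_p\,hLf_{\max}V.\tag{S-9}$$
Indeed, the linear part contributes $Ch\sum_if'(w_i)^2$. The remainder contributes $C(hLV)^2$, and $hLN\le1$.

For $\omega>0$, the barrier of $U_\omega$ lies at $z_\omega=\sqrt{T/\omega}$ and has height $\theta_NL/\omega$. Put $U^*_\omega(z)=U_\omega(\min(|z|,z_\omega))$.

**Lemma S4.** Let $0<\theta<\infty$, $\omega>0$, $R^2>4\theta/\omega$, $\lambda\in(0,1]$ and $\varepsilon>0$. There are functions $f^-$ and $f^+\ge1$ of the above form with
$$|\log f^--\lambda U_\omega^*|\le\varepsilon L,\qquad|\log f^+-U_\omega^*|\le\varepsilon L,$$
such that, for $k<k_*$,
$$\mathbb Ef^-(z_0)\le C,\qquad\mathbb E_k\Delta f^-\le h(C-c_0f^-),\tag{S-10}$$
$$\mathbb E_k\Delta f^+\ge c_0hf^+.\tag{S-11}$$
If instead $\omega\le0$ or $\theta=\infty$, then (S-10) holds for $f^-=e^{z^2/4}$, flattened outside $|z|\le2R\sqrt L$.

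*Proof.* In both constructions $H(0)=0$, $\delta$ is small, and $\varphi\ge0$ is a smooth even function supported in $[-R-1,R+1]$.

For $f^-$, take $H'=\varphi(z/\sqrt L)U_\omega'$, with $\varphi\le1-\delta$ everywhere and $\varphi\ge\delta$ on $[-R,R]$. Choose $\varphi$ close to $\lambda$ inside the barrier and close to $0$ outside, with a short transition. The bracket in (S-8) is at most
$$\varphi U_\omega''-\tfrac\delta4U_\omega'^2+o(1).$$
If $z^2\ge\frac23z_\omega^2$, then $U_\omega''\le-1$. Otherwise $|U_\omega'|\ge|z|/3$ and $U_\omega''\le1$. So the bracket is at most $-\delta/2$ outside a bounded interval. The initial bound holds because $H\le(1-\delta)z^2/2$, and the even moments of $z_0$ are at most the Gaussian ones.

For $f^+$, take $H'=z\varphi(z/\sqrt L)$. Require $\varphi(s)-(1-\omega s^2/(4\theta))_+\in[2\delta,3\delta]$ on $[-R,R]$, and $\varphi\le3\delta$ elsewhere. The bracket is at least $2\delta+\delta^2z^2-o(1)(1+|z|)\ge\delta$.

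In the last case $zU_\omega'\ge0.9z^2$, and (S-8) applies directly. ∎

By iteration, (S-10) gives $\mathbb E[f^-(z_k);k<k_*]\le C$. By optional stopping with $\lambda=1$, it also gives
$$\mathbb P\big(|z|\text{ reaches }z_\omega\text{ by time }t\wedge t_*\big)\le C(1+t)N^{-\theta/\omega+2\varepsilon}.\tag{S-12}$$

### B. Intermediate rates: $0<\theta<\infty$ and $\theta\ge\chi$

Choose $R_0$ so that $R_0^2>4(A+2)$ and the barriers lie below $R_0\sqrt L$. Then choose $R$ by Lemma S3.

**Condition (T).** If $\chi\le0$, take $\ell=2R\sqrt L$, and (T) is immediate.

If $\chi>0$, take $\ell^2=0.32\,T/\chi$, which satisfies hypothesis (a) of Lemma S2. Use $f^-$ with $\omega=\chi$, $\lambda=0.99\chi/\theta$ and $\varepsilon=0.001$. Then $f^-_{\max}\le N^{0.992}$. Since $U_\chi(0.99\ell)/U_\chi(z_\chi)>0.5288$, we also have $f^-\ge N^{0.522}$ for $|z|\ge0.99\ell$.

By Markov's inequality, $V=\sum_if^-(w_i)$ starts below $N^{1.001}/4$. Between that level and $N^{1.001}$, its drift is at most $-N$. By (S-9) and (F), its noise there over any duration $t$ is at most $N^{0.998}(1+\sqrt t)$. Hence $V\le N^{1.001}$ up to and including step $k_*$. This proves (T).

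**Upper bounds on $t_*$.** Now let $\varepsilon$ be small. Optional stopping for $f^+(y)$ gives $\mathbb Et_*\le CN^{\theta/\kappa+2\varepsilon}$. Thus
$$t_*\le N^{\theta/\kappa+3\varepsilon}.\tag{S-13}$$

If $\chi>0$, let $V^+=\sum_if^+(w_i)$, stopped at $k_*$. On $\{k<k_*\}$, its compensator is at least $c_0Nt_k$. By (S-9) and (S-11), its predictable variation is at most $CLf^+_{\max}$ times its compensator. The Dubins–Savage inequality therefore gives
$$\mathbb P\big(k<k_*,\ V_k^+<c_0Nt_k/4\big)\le CLN^{\theta/\chi-1+2\varepsilon}/t_k .$$
On the other hand, $f^+\le N^{2\varepsilon}f^-$ when $\lambda=1$, so $\mathbb E[V_k^+;k<k_*]\le CN^{1+2\varepsilon}$. Markov's inequality and $\theta\ge\chi$ now yield
$$t_*\le N^{\theta/\chi-1+3\varepsilon}.\tag{S-14}$$

**The race.** If $\chi\le0$, optional stopping for $e^{w_i^2/4}$ and a union bound show that no weight reaches $R_0\sqrt L$ by time $t_*$. Lemma S3(A) applies.

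If $\chi>0$ and $\theta>\theta_c$, then $\theta/\kappa<\theta/\chi-1$. By (S-12) and (S-13), no weight reaches its barrier by time $t_*$. Lemma S3(A) applies again. Since $h=N^{-3+o(1)}$, (S-13) gives the recovery time in both cases.

Whenever $\theta\ge\theta_c$, the same estimates show that neither $y$ nor any weight reaches $R_0\sqrt L$ by time $t_*\wedge N^{\theta/\kappa-3\varepsilon}$. By (S-6), $t_*\ge N^{\theta/\kappa-3\varepsilon}$. This is the lower bound in part 1.

If $\theta<\theta_c$, then $\theta/\chi-1<\theta/\kappa$. By (S-12) and (S-14), $y$ has not reached its barrier at time $t_*$, and $|I|\le N^{6\varepsilon}$. Lemma S3(B) proves part 2, since $1/h=N^2/(4\tau L)$.

### C. Small rates: $0\le\theta<\chi$

Here some weight escapes in bounded time. We must show that few others escape with it. Up to time $t_*$ and on bounded intervals, (S-5) shows that $\xi=\sqrt{\chi/L}\,w_i$ solves
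$$\xi(t)=\zeta(t)+\int_0^t(\xi^3-4\theta\xi)\,ds.\tag{S-15}$$
Its driving path is $\zeta_i+o(1)$, where $\zeta_i=\sqrt{\chi/L}\,(w_{0,i}+M_i)$. We compare these paths with the Strassen balls [14]
$$\mathcal K_r=\Big\{\psi_0+\sqrt{8\theta}\int_0^\cdot\psi\ :\ \psi_0^2+\int\psi^2\le2\chi r\Big\}.$$
Fix $\max(\theta/\chi,0.995)<r<r'<1$.

**The larger ball blows up strictly earlier.** Some path in $\mathcal K_r$ makes (S-15) blow up. For $\theta=0$, take any admissible $\psi_0>0$. For $\theta>0$, start near $0$ and follow $\dot\xi=4\theta\xi-\xi^3$ to near $2\sqrt\theta$. This costs
$$\int\psi^2\le\frac1{2\theta}\int_0^{2\sqrt\theta}(4\theta\xi-\xi^3)\,d\xi=2\theta<2\chi r,$$
and crossing the top costs arbitrarily little.

The ball is compact for locally uniform convergence, and the blow-up time is lower semicontinuous. So some $\zeta\in\mathcal K_r$ attains the earliest blow-up time $\bar t$. By symmetry, we may assume its solution $\xi$ tends to $+\infty$.

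Raise $\psi_0$ slightly to get $\zeta^*\in\mathcal K_{r'}$, with solution $\xi^*>\xi$. Once $\xi\ge1$, the gap $E=1/\xi-1/\xi^*>0$ satisfies $\dot E\ge-2|\dot\zeta|E$. If $\xi^*$ existed on all of $[0,\bar t)$, then $E$ would stay bounded away from zero. This contradicts $E<1/\xi\to0$. Hence $\xi^*$ blows up before some time $t^\circ<\bar t$.

By compactness and Gronwall's inequality, there are $R_0\ge1$ and $\delta>0$ such that every path within $\delta$ of $\mathcal K_r$ keeps $|\xi|\le\sqrt\chi R_0$ on $[0,t^\circ]$. Take $\ell=2R_0\sqrt L$ and choose $R$ by Lemma S3. Then shrink $\delta$ so that every path within $\delta$ of $\zeta^*$ drives $\xi$ above $2\sqrt\chi R$ before time $t^\circ$.

**Which paths occur.** We claim that, on $[0,t^\circ]$:

- all but $N^{0.01}$ of the $\zeta_i$ lie within $\delta/2$ of $\mathcal K_r$;
- at least one $\zeta_i$ lies within $\delta/2$ of $\zeta^*$.

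To prove this, continue $M$ after $k_*$ with independent $\mathcal N(0,2\alpha hI)$ increments. Replace $w_0$ by the standard Gaussian vector that it normalizes. Truncate each $\Delta M_i$ at $N^{0.01}\sqrt{\alpha h}$ and recenter. The last two changes move all the paths by $o(1)$.

By (S-3), a sufficiently fine fixed time grid approximates all paths by polygons to within $\delta/8$. Let $\Gamma_i$ list the initial value of coordinate $i$ and the grid increments of $M_i$, the latter divided by $\sqrt{2\alpha\cdot\text{mesh}}$. Up to $o(1)$, the $i$th polygon lies in $\mathcal K_r$ if $\|\Gamma_i\|^2\le2rL$.

Multiply the one-step conditional Laplace transforms, using Lemma S1. The covariance errors and third-order terms sum to $o(1)$. For $i\ne j$ and $\|\vartheta\|,\|\vartheta'\|\le C\sqrt L$, this gives, uniformly,
$$\mathbb Ee^{\vartheta^\top\Gamma_i+\vartheta'^\top\Gamma_j}=(1+o(1))\,e^{(\|\vartheta\|^2+\|\vartheta'\|^2)/2}.\tag{S-16}$$
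Chernoff's bound on a finite net of directions gives $\mathbb P(\|\Gamma_i\|^2>2rL)\le N^{-r+o(1)}$. Markov's inequality proves the first claim.

For the second, let $\vartheta$ encode the polygon of $\zeta^*$, so that $\|\vartheta\|^2\le2r'L$. Put
$$Y_i=e^{\vartheta^\top\Gamma_i-\|\vartheta\|^2/2}\,1\{\|\Gamma_i-\vartheta\|\le L^{1/4}\}.$$
By (S-16), $\Gamma_i-\vartheta$ is asymptotically standard normal under the exponentially tilted law. Hence $\mathbb EY_i\to1$. Also $\mathbb EY_iY_j\le1+o(1)$ for $i\ne j$, and $\mathbb EY_i^2\le N^{r'+o(1)}=o(N)$. Thus $N^{-1}\sum_iY_i\to1$ in $L^2$, and some $Y_i$ is nonzero.

**Conclusion.** The second claim gives $t_*\le t^\circ$. The first gives $|I|\le N^{0.01}$, and also (T) under hypothesis (b).

Finally, $y/\sqrt L$ obeys (S-15) with cubic coefficient $\kappa$. Its driving path tends to zero in probability, by Doob's inequality. So $y=o(\sqrt L)$ up to time $t_*$, and Lemma S3(B) proves part 2.

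### D. The remaining cases

If $\theta=\theta_c=0$, take $\ell=2R\sqrt L$ with hypothesis (b). The drifts in (S-5) are $O(\sqrt L)$, so (S-3) and (S-6) give $t_*\ge c_0$. Hence $k_*\ge N^{3-o(1)}$.

If $\theta=\infty$, take $R^2>4(A+2)$. By Lemma S4 and optional stopping, $D<R\sqrt L$ at all steps $k\le k_*\wedge N^A$. It remains to exclude an irregular step.

- For $T\le N^{0.6}$, condition (T) holds with $\ell=2R\sqrt L$ and hypothesis (a).
- For $T>N^{0.6}$, the direct bounds $|S|\le D^2\sqrt N$ and $|\mu|\le CD^2$ suffice.

Thus $k_*>N^A$. This completes the proof of Theorem 1. ∎

### E. Proof of Theorem 2

The stated value equals $3+\theta_c/\kappa$. For the upper bound, apply part 1 of Theorem 1 with $\theta$ slightly above $\theta_c$.

For the lower bound, fix $0\le s<3+\theta_c/\kappa$ and a bounded sequence $\tau_N$. Along a subsequence with $\tau_N\le N^{-s-1}$, (S-2) gives $\mathbb E|\Delta q|\le C\tau_N$. Then $q$ moves by $o(1)$ in $N^s$ steps.

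Along any subsequence with $\tau_N>N^{-s-1}$, A.3 holds, and we may pass to a further subsequence on which $\theta_N$ converges in $[0,\infty]$. In every case of Theorem 1, $\max_{k\le N^s}|q_k|\to0$ in probability. ∎
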